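# Bayes-Optimal Bandits with a Prior on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-optimal policy for a multi-armed bandit needs to know the horizon. If the horizon is unknown, one can place a prior on it and obtain a single policy that runs forever. Lattimore (2016) asked which prior should be used and proposed power laws, noting that their analysis is difficult. We determine which horizon priors make the Bayes-optimal policy attain the Lai–Robbins bound. The answer is expressed through ski rental. Let $h_t$ be the highest price at which buying is optimal on one of the first $t$ days, when the length of the season is drawn from the horizon prior. Under a mild moment condition, the policy attains the bound if and only if $h_t=t^{1+o(1)}$. This holds for any number of Bernoulli or Gaussian arms, with independent priors on $[0,1]$ whose densities are bounded above and below.

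In particular every power law works, even one with infinite mean, while stretched exponential priors lead to polynomial regret. We also show that the Gittins-type index policy attains the bound under every power law.

## 1 Introduction

There are two classical standards for a bandit policy. The Bayesian one, going back to Bradt, Johnson and Karlin (1956), is to minimize regret averaged over a prior on the arms. The frequentist one, due to Lai and Robbins (1985), is to have the smallest possible logarithmic regret on each fixed instance as time goes to infinity.

The horizon is an obstacle to meeting both. A Bayesian policy designed for $n$ rounds says nothing about later rounds. With geometric discounting the policy runs forever and is described by the index of Gittins (1979), but it can abandon the best arm permanently (Rothschild, 1974; Brezzi and Lai, 2000).

Geometric discounting is the same as a geometric prior on the horizon, so perhaps another prior does better. Lattimore (2016) raises this among the open problems in his analysis of the finite-horizon Gittins and Bayes-optimal strategies: "The most natural approach would be to choose a prior on the unknown horizon, but what prior should you choose". He adds that "[a] power-law would be a more natural choice, but the analysis becomes very non-trivial in that case."

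One difficulty is that under a heavy-tailed prior, surviving makes the future look longer. The optimal policy may leave an arm and return to it much later, so even the one-armed problem need not be a stopping problem (Berry and Fristedt, 1985). With several arms there is no index theorem. If the horizon has infinite mean, a permanent mistake has infinite cost however unlikely it is.

We give a necessary and sufficient condition on the horizon prior for the exact Bayes-optimal policy, and we show that power laws also work for the index policy. The closest earlier result is Lattimore's, which gives regret of order $\log n$ at a known horizon $n$, for the index policy and for the Bayes-optimal policy with two arms. Our guarantees concern one policy at all horizons, with any number of arms and the optimal constant.

## 2 Our results and contributions

### 2.1 Problem setup and definitions

There are $K\ge2$ arms with means $\theta\in[0,1]^K$. Rewards are either all Bernoulli or all Gaussian with variance $1$. Let $d(x,y)\ge(x-y)^2/2$ be the Kullback–Leibler divergence between the reward laws with means $x$ and $y$. We write $A_t$ for the arm pulled in round $t$, $N_a(n)$ for the number of pulls of $a$ in the first $n$ rounds, and
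$$\Delta_a(\theta)=\max_b\theta_b-\theta_a,\qquad R_\theta(n)=\sum_a\Delta_a(\theta)\,\mathbb E_\theta N_a(n).$$
Under the prior $\nu$ the means are independent, with densities between $1/\rho$ and $\rho$ on $[0,1]$.

The horizon $H$ is an unbounded, positive, integer-valued random variable, independent of everything else. Put
$$Q_t=\Pr(H\ge t),\qquad \ell_t=\mathbb E[\log^2(eH)\mid H\ge t].$$
**We assume throughout that $\ell_t=t^{o(1)}$.** Some condition of this kind is needed to keep the objective finite, since the Bayes regret at horizon $n$ grows like $\log^2 n$ (Lai, 1987).

The *cost* of a policy is its Bayes regret at time $H$, namely $\mathbb E\sum_tQ_t\Delta_{A_t}$. A *Bayes-optimal* policy $\pi^*$ minimizes this cost. One exists because costs are nonnegative and there are finitely many actions (Strauch, 1966). Our results apply to every such policy. If it is randomized, we regard its seed as part of the history.

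**Benchmark: the Lai–Robbins bound.** Call $\theta$ *regular* if it lies in $(0,1)^K$ and has a unique best arm. We label that arm $1$ and write $d_a=d(\theta_a,\theta_1)$. A policy is *asymptotically optimal* if, for every regular $\theta$,
$$\lim_{n\to\infty}\frac{R_\theta(n)}{\log n}=\sum_{a\ne1}\frac{\Delta_a(\theta)}{d_a}.$$
We use the lower bound of Lai and Robbins (1985) in the following form (see Appendix B). If $R_\theta(n)=O(n^\zeta)$ for all regular $\theta$, then for all regular $\theta$, all $a\ne1$ and all $b<1-\zeta$,
$$\mathbb P_\theta\big(d_aN_a(n)\ge b\log n\big)\to1.\tag{1}$$
For an asymptotically optimal policy, (1) and the convergence of the expectations imply that $d_aN_a(n)/\log n\to1$ in probability.

**The effective horizon.** Consider a skier whose season lasts $H$ days and who can rent for $1$ per day or buy for $b$. Postponing a purchase from day $t$ to day $u$ adds expected rent $\sum_{s=t}^{u-1}Q_s$ and saves $b(Q_t-Q_u)$. So on day $t$ it is optimal to buy at once exactly when $b\le g_t$, where
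$$g_t=\inf_{u:\,Q_u<Q_t}\frac{\sum_{s=t}^{u-1}Q_s}{Q_t-Q_u}.$$
We call $h_t=\max_{s\le t}g_s$ the *effective horizon*. If the hazard rate $1-Q_{s+1}/Q_s$ is nonincreasing for $s\ge t$, then $g_t$ is the reciprocal of its value at $t$.

### 2.2 Our results

**Main upper bound.** Our main result is the following.

**Theorem 1.** *If $h_t=t^{1+o(1)}$, then every Bayes-optimal policy is asymptotically optimal.*

To see why ski rental appears, suppose that a neglected arm has posterior probability $p$ of being the best. Ignoring it costs about $p$ per round, while testing it has a small one-time cost. This is a rent-or-buy decision with price roughly $1/p$. We therefore expect the policy to have explored down to $p\approx1/h_t$ by round $t$. The Lai–Robbins bound requires $p\approx1/t$.

The proof has two parts. First, after any history the policy could pay a small price to test a hypothesis and then switch to UCB. This forces the number of suboptimal pulls to have a geometric tail, which is strong enough to survive a change of measure from the prior to a fixed instance. Second, we show that an arm that has been explored enough is not pulled, because its pulls could be postponed. Postponing one arm without disturbing the others is the delicate step. We do it by running two copies of $\pi^*$ that share the best arm.

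**The index policy.** Consider the one-armed problem that starts in round $t$, has weights $Q_t,Q_{t+1},\dots$, and offers arm $a$ against an arm of known mean $x$. The *index* of $a$ is the supremum of the $x\in[0,1]$ for which some optimal policy pulls $a$ immediately. For a deterministic or geometric horizon this is the usual Gittins index.

**Theorem 2.** *If $Q_t=t^{-\alpha}$ with $\alpha>0$, then pulling an arm of largest index in every round is asymptotically optimal.*

The proof is in Appendix A.

**Lower bounds.** The condition in Theorem 1 cannot be relaxed in either direction.

**Theorem 3.** *If some Bayes-optimal policy is asymptotically optimal, then $h_t=t^{1+o(1)}$.*

When the effective horizon is polynomially too short, the regret is polynomial.

**Theorem 4.** *Suppose $h_t=O(t^\beta)$ with $0\le\beta<1$. For every Bayes-optimal policy and every $\zeta<1-\beta$, there is a regular $\theta$ with $\limsup_nR_\theta(n)/n^\zeta=\infty$.*

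Both are proved in Section 4. All of the following examples satisfy our assumption on $\ell_t$.

| Horizon prior | $h_t$ | Asymptotically optimal? |
|---|---|---|
| $Q_t=t^{-\alpha}$, $\alpha>0$ | $\sim t/\alpha$ | yes |
| $Q_t=\log^{-\alpha}(et)$, $\alpha>2$ | $\sim t\log t/\alpha$ | yes |
| $Q_t=\exp(-\log^2t)$ | $\sim t/(2\log t)$ | yes |
| $\Pr(H=2^k)\propto2^{-k}$ | $\Theta(t)$ | yes |
| $Q_t=\exp(1-t^\alpha)$, $0<\alpha\le1$ | $\Theta(t^{1-\alpha})$ | no |
| $\Pr(H=2^{2^k})\propto8^{-k}$ | $\ge t^2/2$ infinitely often | no |

Our theorems do not cover tied best arms or unbounded priors on the means, such as the Gaussian priors of Lattimore (2016). We also do not address his accompanying question of computing the index.

### 2.3 Related work

Berry and Fristedt (1985) study Bayesian bandits with general discount sequences, including break-even values for one-armed problems. Hutter (2002) proves convergence of values for Bayes-optimal policies with growing effective horizons, without regret rates. Lai (1987), Lattimore (2016) and Russo (2021) relate Bayesian solutions to upper confidence bounds when a known horizon grows or a geometric discount factor tends to one. Kaufmann (2018) proves asymptotic optimality of Bayes-UCB, whose confidence level is prescribed by the designer. In our setting the level is determined by the optimization.

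Unknown horizons are often handled by restarts, whose limitations for logarithmic regret are studied by Besson and Kaufmann (2018). Luo and Schapire (2014) use power-law horizon priors in adversarial online learning.

We use two tools from the work of Cui and Dinitz (2026) on ski rental with a distribution over the season. Lemma 5(a) is their bound on the probability mass just after an optimal buying day. They also derive geometric decay of a tail from optimality against a fixed-price alternative, as we do in Lemma 9. The probabilistic form of that step is Khasminskii's lemma (1959).

## 3 Main upper bound

In this section we prove Theorem 1. Constants $C$, terms $o(1)$ and the meaning of "large" may depend on the priors and on fixed parameters such as $\theta$, but never on the history.

### 3.1 Preliminaries

Let $\mu_t$ be the posterior before round $t$, with marginal densities $f_1,\dots,f_K$. Under $\mathbb P_t$ and $\mathbb E_t$, the mean vector is $\xi\sim\mu_t$ and future rewards are drawn accordingly. We compare $\pi^*$ with other policies using two facts.

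- After almost every history, no continuation has smaller posterior cost than that of $\pi^*$. The exceptional histories are also null under $\mathbb P_\theta$ for regular $\theta$.
- Making a pull later never increases its cost, since $Q$ is nonincreasing and gaps are nonnegative.

Let $\hat\theta_{a,s}$ be the average of the first $s$ rewards of arm $a$, with $\hat\theta_{a,0}=\theta_a$. The maximal Chernoff inequality states that
$$\mathbb P_\theta\big(\exists s\ge m:\ d(\hat\theta_{a,s},\theta_a)\ge z\big)\le2e^{-mz}.\tag{2}$$
After $s$ rewards with average $x$, the posterior density $f$ of an arm satisfies (see Appendix B)
$$f\le C(s+1)(1+|x|),\qquad \rho^{-2}\le f(v)\,e^{s\,d(x,v)}\le3\rho^2(s+1)\ \text{ if }x\in[0,1].\tag{3}$$

Our fallback is an anytime UCB policy, which pulls each suboptimal arm at most $C\log(en)/\Delta_a^2$ times in expectation in $n$ rounds (Lattimore and Szepesvári, 2020, Chapter 8). Started afresh in round $t$, it costs at most $Q_tF_t(\xi)$, where
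$$F_t(\xi)=\sum_{a:\,\Delta_a(\xi)>0}\psi_t(\Delta_a(\xi)),\qquad \psi_t(x)=C\,\mathbb E\big[\min\{Hx,\log(eH)/x\}\mid H\ge t\big].$$
We have $\psi_t(x)\le C\ell_t/x$ and $\int_0^1\psi_t\le C\ell_t$. Moreover $\ell_t$ is nondecreasing, while $Q_t\ell_t$ and $Q_tF_t$ are nonincreasing.

We begin with two properties of the ski rental prices.

**Lemma 5.** *(a) For $u\ge t$ we have $Q_t-Q_u\le Q_t(u-t)/g_t$.*

*(b) For every $t$ there is $u\ge2t$ such that*
$$\sum_{s=t}^{u-1}Q_s\le2h_{2t}(Q_t-Q_u)\qquad\text{and}\qquad Q_t\le(1+2h_{2t}/t)(Q_t-Q_u).$$

*Proof.* Part (a) follows from the definition of $g_t$ and $Q_s\le Q_t$. For (b), from any $r$ we can move to some $r'>r$ with $\sum_{s=r}^{r'-1}Q_s\le2g_r(Q_r-Q_{r'})$. Start at $t$, stop at the first point $u\ge2t$, and add these inequalities. This gives the first claim. Its left side is at least $tQ_u$, which gives the second. ∎

**Lemma 6.** *If $\pi^*$ pulls $a$ in round $t$, then $\mathbb E_t\Delta_a\le g_t\,\mathbb E_t\Delta_j$ for every arm $j$.*

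*Proof.* Pull $j$ in rounds $t,\dots,u-1$, discard the rewards, and then run the continuation of $\pi^*$ with delay $u-t$. The cost changes by at most $\mathbb E_t\Delta_j\sum_{s=t}^{u-1}Q_s-(Q_t-Q_u)\mathbb E_t\Delta_a$. By optimality this is nonnegative for every $u$. ∎

Next we describe histories in which arm $1$ appears to be best. Fix $0<\lambda<\lambda+2\gamma<1$ and let
$$S=\{\xi:\ \xi_1>\lambda+2\gamma,\ \ \xi_a<\lambda\text{ for all }a\ne1\}.$$
For $\delta\ge t^{-2}$, call the history before round $t$ *$\delta$-clear* if

- $f_1\le t^{-4}$ on $[0,\lambda+2\gamma]$, and
- for each $a\ne1$, we have $f_a\le\delta$ on $[\lambda,1]$ and $f_a\le t^2$ everywhere.

We allow $\delta>1$.

**Lemma 7.** *At a $\delta$-clear history, $\mu_t(S^c)\le K\delta$. For $u\ge t$, we have $\mathbb E_t[F_u\mathbf 1_{S^c}]\le C\delta\ell_u$ and $\mathbb E_tF_u\le C(1+\delta)\ell_u$.*

*Proof.* The first claim is a union bound. Each gap of size at least $\gamma$ contributes at most $C\ell_u$ to $F_u$, and on $S$ there are no other positive gaps.

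A smaller positive gap equals $|\xi_a-\xi_b|$ for two arms within $\gamma$ of the maximum, and we may take $a\ne1$. If $\xi_1>\lambda+2\gamma$, then $\xi_a>\lambda$, so integrating $\psi_u(|\xi_a-\xi_b|)$ over $\xi_a$ gives at most $C\delta\ell_u$. The event $\xi_1\le\lambda+2\gamma$ has probability at most $t^{-4}$, and there the same integral is at most $Ct^2\ell_u$. Summing over pairs completes the proof. ∎

Given a regular $\theta$ and $\varepsilon\in(0,1)$, our *standard choice* is $\lambda=\theta_1-4\gamma$, with $\gamma$ so small that all intervals $[\theta_a-\gamma,\theta_a+\gamma]$ lie in $(0,1)$ and, for $a\neq1$,
$$\theta_a+\gamma<\lambda,\qquad d(\theta_a+\gamma,\lambda)>d_a/(1+\varepsilon).$$
Let $T_a$ be the least $m\ge1$ such that $|\hat\theta_{a,s}-\theta_a|\le\gamma$ for all $s\ge m$. By (2), $\mathbb P_\theta(T_a>m)\le2e^{-m\gamma^2/2}$ for integers $m$. By (3), once arm $a$ has $s\ge T_a$ rewards,
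$$f_a\le Ce^{-sd_a/(1+\varepsilon)}\text{ on }[\lambda,1]\ \text{ if }a\ne1,\qquad f_a\le Ce^{-s\gamma^2/9}\text{ on }[0,\lambda+\tfrac52\gamma]\ \text{ if }a=1.\tag{4}$$

### 3.2 The policy explores enough

Fix a regular $\theta$. Take $\kappa>0$ such that $B_\kappa=\{\xi:\|\xi-\theta\|_\infty\le\kappa\}$ lies in $(0,1)^K$, and define
$$M_t=\exp\Big(\sum_aN_a(t-1)\,d(\hat\theta_{a,N_a(t-1)},\theta_a)\Big).$$
The first lemma says that the posterior rarely gives very little weight to $B_\kappa$.

**Lemma 8.** *Under any policy, $\mu_t(B_\kappa)\ge M_t^{\kappa-1}/C$. For $u\ge2$, we have $\mathbb E_\theta\max_{t\le u}M_t^{1-\kappa^2}\le(C\log u)^K$.*

*Proof.* Let $L_t(\xi)$ be the likelihood ratio of $\xi$ to $\theta$ before round $t$. It is log-concave, is at most $M_t$, and equals $1$ at $\theta$. Hence
$$L_t(\theta+\kappa(\xi-\theta))\ge L_t(\xi)^\kappa\ge M_t^{\kappa-1}L_t(\xi).$$
The map $\xi\mapsto\theta+\kappa(\xi-\theta)$ sends $[0,1]^K$ into $B_\kappa$. Integrating gives $\mu_t(B_\kappa)\ge\rho^{-2K}\kappa^KM_t^{\kappa-1}$.

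For the second claim, $\max_{t\le u}M_t$ is at most the product of the independent variables $Z_a=\max_{s\le u}\exp(s\,d(\hat\theta_{a,s},\theta_a))$. Split $[1,u]$ into intervals whose endpoints have ratio $1+\kappa^2$ and apply (2) to each. This gives
$$\mathbb P_\theta(Z_a\ge e^z)\le C(\log u)\,e^{-z/(1+\kappa^2)}.$$
Since $(1-\kappa^2)(1+\kappa^2)<1$, it follows that $\mathbb E_\theta Z_a^{1-\kappa^2}\le C\log u$. ∎

We can now control the mistakes of $\pi^*$ on any interval over which $Q$ does not fall much.

**Lemma 9.** *For every regular $\theta$ there is $\kappa>0$ with the following property. For large $u$ and all $s\le u$, the number $W$ of suboptimal pulls of $\pi^*$ in rounds $s,\dots,u$ satisfies*
$$\big(\mathbb E_\theta W^{1+\kappa}\big)^{1/(1+\kappa)}\le u^{o(1)}\,Q_s/Q_u.$$

*Proof.* Choose $\kappa$ as above, with $8\kappa$ at most the smallest positive gap of $\theta$. Write $B=B_\kappa$ and fix $y\in[1,u^3]$.

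*Step 1: a bound after each history.* Consider a history before a round $t\in[s,u]$ with $M_t\le y$. All empirical means are then $O(\sqrt{\log u})$, so by (3) all posterior densities are at most $Cu^2$. Thus $\mathbb E_tF_t\le Cu^2\ell_u$. Let $V(\xi)$ be the remaining cost of $\pi^*$ when the means are $\xi$.

Compare with the following policy. Pull each arm $m=\lceil C\log u\rceil$ times. If all the new averages are within $2\kappa$ of the corresponding $\theta_a$, run UCB. Otherwise discard the new rewards and run the delayed continuation of $\pi^*$. Let $w(\xi)$ be the probability of running UCB. Optimality gives
$$\mathbb E_t[wV]\le Q_t\big(Km+\mathbb E_t[wF_t]\big).$$
For a large enough constant in $m$, we have $w\ge1/2$ on $B$, and $w\le u^{-2}$ when $\|\xi-\theta\|_\infty>3\kappa$. When $\|\xi-\theta\|_\infty\le3\kappa$, all positive gaps are at least $2\kappa$, so $F_t\le C\ell_u$. Therefore $\mathbb E_t[V\mathbf 1_B]\le CQ_s\ell_u$.

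Let $\mathbb P_B$ be the law of $\pi^*$ when the means are drawn from $\nu$ conditioned on $B$. On $B$, every pull of an arm other than $1$ up to round $u$ costs at least $\kappa Q_u$. Divide by $\mu_t(B)$ and use Lemma 8. Under $\mathbb P_B$, the conditional expected number of such pulls in rounds $t,\dots,u$ is then at most
$$b=C\ell_u\,y^{1-\kappa}Q_s/Q_u.$$

*Step 2: a geometric tail.* Let $W_y$ count the rounds $t\in[s,u]$ with $A_t\ne1$ and $M_t\le y$. At any counted round, Markov's inequality bounds the conditional probability of $\lceil2b\rceil$ further counted rounds by $1/2$. By induction, $\mathbb P_B(W_y>j\lceil2b\rceil)\le2^{-j}$.

*Step 3: change of measure.* Let $Z$ be the density of $\mathbb P_B$ with respect to $\mathbb P_\theta$ on the first $u$ rounds, and let $B'=B_{\kappa/u}$. Then $Z\ge\int_{B'}L_{u+1}\,d\nu$. For $\xi\in B'$, the $\chi^2$-divergence in each round is $O(u^{-2})$, so $\mathbb E_\theta[1/L_{u+1}(\xi)]\le C$. Jensen's inequality gives $\mathbb E_\theta[1/Z]\le C/\nu(B')\le Cu^K$. By Cauchy–Schwarz, every event $E$ determined by these rounds has
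$$\mathbb P_\theta(E)^2\le Cu^K\,\mathbb P_B(E).$$
Taking $j=\lceil C\log u\rceil$ in Step 2 yields $\mathbb P_\theta(W_y>Cb\log u)\le u^{-3}$.

Apply this to every power of two $y\le u^3$, and put $M=\max_{t\le u}M_t$. Lemma 8 gives $\mathbb P_\theta(M>u^3/2)\le u^{-2}$. Outside an event of probability $O(u^{-2})$, we therefore have
$$W\le C\ell_u(\log u)\,M^{1-\kappa}Q_s/Q_u.$$
Raise this to the power $1+\kappa$ and apply Lemma 8. On the exceptional event use $W\le u$. ∎

**Corollary 10.** *Suppose $h_t=t^{1+o(1)}$ and $\theta$ is regular. There are $\kappa,c>0$ such that, for large $n$ and all $a\neq 1$,*
$$\mathbb P_\theta\big(N_1(n-1)<\sqrt n\big)\le n^{-1-\kappa/2},\qquad \mathbb P_\theta\big(N_a(n-1)<c\log n\big)\le n^{-1/4}.$$

*Proof.* Choose $s\le n/2$ with $g_s=h_{\lfloor n/2\rfloor}$, and let $k=\lfloor\min(g_s,n)/2\rfloor=n^{1-o(1)}$. By Lemma 5(a), $Q$ falls by at most a factor of $2$ over rounds $s,\dots,s+k-1$. Let $E$ be the event that arm $1$ is pulled in more than half of these rounds. Lemma 9 and Markov's inequality give $\mathbb P_\theta(E^c)\le n^{-1-\kappa/2}$, which proves the first claim.

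For the second, obtain a regular $\theta'$ by raising $\theta_a$ above $\theta_1$. The same argument applied to $\theta'$ gives $\mathbb P_{\theta'}(E)\le1/n$. The event $E'=E\cap\{N_a(n-1)<c\log n\}$ depends on arm $a$ only through its first $m=\lceil c\log n\rceil$ rewards. Cauchy–Schwarz gives $\mathbb P_\theta(E')^2\le C^m/n$, with $C$ independent of $c$. Now take $c$ small. ∎

### 3.3 The policy does not explore too much

For $i\ne1$, let
$$p_{t,i}=\mu_t(\xi_i\ge\lambda\ \text{ or }\ \xi_1\le\lambda+2\gamma).$$
We give two conditions that must hold whenever $\pi^*$ pulls $i$. The first is useful when $Q$ is about to fall sharply.

**Lemma 11.** *Suppose $\pi^*$ pulls $i\ne1$ in round $t$ at a $\delta$-clear history with $p_{t,i}\le1/2$. Then for all $u>t$,*
$$\gamma Q_t\le p_{t,i}\sum_{s=t}^{u-1}Q_s+C(1+\delta)\ell_uQ_u.$$

*Proof.* Draw an independent $\tilde\xi_i$ with density $f_i$. In rounds $t,\dots,u-1$, simulate $\pi^*$. Whenever it requests $i$, give it an artificial reward with mean $\tilde\xi_i$, pull arm $1$ instead, and discard that reward. From round $u$ on, run UCB.

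Since the posterior is a product, the simulation has the same law as $\pi^*$. The expected regret in a round $s<u$ therefore changes by
$$\mathbb E\big[(\tilde\xi_i-\xi_1)\mathbf 1\{i\text{ is requested in round }s\}\big]\le p_{t,i}.$$
In round $t$ the request is certain, and the change is at most $p_{t,i}-2\gamma(1-p_{t,i})\le p_{t,i}-\gamma$. Lemma 7 bounds the cost of UCB, and optimality gives the claim. ∎

For slowly decaying priors, the last term in Lemma 11 is too large. The next lemma avoids it when all the other arms have been explored a little.

**Lemma 12.** *Fix $\eta\in(0,1)$. Suppose $t$ is large and $\pi^*$ pulls $i\ne1$ in round $t$ at a $t^{-\eta}$-clear history. Then for all $u>t$,*
$$\gamma(Q_t-Q_u)\le2p_{t,i}\sum_{s=t}^{u-1}Q_s+t^{-\eta/4}Q_t.$$

*Proof.* Put $\delta=t^{-\eta}$, $D=u-t$ and $\Sigma=\sum_{s=t}^{u-1}Q_s$. Count steps from round $t$, so that step $j$ has weight $w_j=Q_{t+j-1}$. Let $V=\sum_aV_a$ be the remaining posterior cost of $\pi^*$, split according to the arm pulled. Comparison with UCB and Lemma 7 give $V\le CQ_t\ell_t$.

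*Two copies.* We run copies $\mathsf I$ and $\mathsf J$ of the continuation of $\pi^*$. Copy $\mathsf I$ *owns* arm $i$, and $\mathsf J$ owns the arms other than $1$ and $i$. Each copy receives real rewards from the arms it owns. Both read the same sequence $X_1,X_2,\dots$ of real rewards from arm $1$. For each remaining arm, a copy receives artificial rewards, with a mean drawn independently from that arm's posterior conditioned on $[0,\lambda)$.

Let $\xi^{\mathsf I}$ and $\xi^{\mathsf J}$ be the mean vectors seen by the copies. Each copy, viewed as an infinite run on its reward sequences, has the law of $\pi^*$ under $\mathbb P_t$ conditioned on its artificial arms having means below $\lambda$. This conditioning increases nonnegative expectations by a factor of at most $\Lambda=(1-K\delta)^{-1}$.

A request for an arm other than $1$ is a *side step*. It belongs to *stage* $k$ if the copy has so far requested arm $1$ exactly $k-1$ times. To *execute* a side step, we pull the requested arm if the copy owns it. Otherwise we pull arm $1$ and discard the reward.

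*The comparison policy.* For $k=1,2,\dots$, do the following.

1. Execute the side steps of $\mathsf J$ in stage $k$.
2. If $k>D$, execute in order all outstanding side steps of $\mathsf I$ in stages up to $k$.
3. Pull arm $1$ to reveal $X_k$. Call this the $k$th *main pull*.

We abandon this procedure and switch to UCB in two cases. Let $n_k=(t+k)^{\eta/2}$. An *overflow* occurs if we are about to execute a copy's $q$th side step, this step is in stage $k$, and $q>n_k$. An *alarm* occurs if $X_1+\dots+X_k<k(\lambda+\gamma)-t^{\eta/2}$.

Every side step is executed no earlier than it occurs on its copy's own clock. The $k$th main pull happens no earlier than the $k$th request of $\mathsf J$ for arm $1$, and the same holds for $\mathsf I$ when $k>D$. No side step of $\mathsf I$ is executed before round $u$.

Let $W_{\rm main}$ and $W_{\rm side}$ be the total weights of the main pulls and the executed side steps. Since $\Delta_a\le\Delta_1+(\xi_1-\xi_a)_+$, the cost is at most the sum of the following four terms.

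*(i) The terms $(\xi_1-\xi_a)_+$.* These arise only from owned arms, and $(\xi_1-\xi_a)_+$ is at most the gap of $a$ as seen by its owner. The first step of $\mathsf I$ requests $i$, and its weight has dropped from $Q_t$ to at most $Q_u$. As $\mathbb E_t(\xi_1-\xi_i)_+\ge\gamma$, the contribution is at most
$$\Lambda\sum_{a\ne1}V_a-\gamma(Q_t-Q_u).$$

*(ii) The term $\Delta_1W_{\rm main}$.* First suppose $\xi_1\ge\lambda$. Then $\Delta_1(\xi)\le\Delta_1(\xi^{\mathsf I})+\Delta_1(\xi^{\mathsf J})$ and $\Delta_1(\xi^{\mathsf I})=(\xi_i-\xi_1)_+$. So $\Delta_1W_{\rm main}$ is at most the sum of the two copies' own costs on arm $1$, plus $(\xi_i-\xi_1)_+\Sigma$ for the first $D$ main pulls. The two conditioning events are disjoint within $\{\xi_1\ge\lambda,\ \Delta_1>0\}$. Hence, on $\{\xi_1\ge\lambda\}$, the copies' expected costs on arm $1$ add up to at most $\Lambda V_1$.

The event $\xi_1<\lambda$ has probability at most $\delta$. On it, the chance of $k\ge2t^{\eta/2}/\gamma$ main pulls without an alarm is at most $e^{-k\gamma^2/8}$, so there are $O(t^{\eta/2})$ main pulls in expectation. Altogether,
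$$\mathbb E[\Delta_1W_{\rm main}]\le\Lambda V_1+p_{t,i}\Sigma+Ct^{-\eta/2}Q_t.$$

*(iii) The term $\Delta_1W_{\rm side}$.* For each copy, at most $n_k$ side steps from stages up to $k$ are executed. Those from stage $k+1$ follow the $k$th main pull. Since $n_{k+1}-n_k\le t^{-1/2}$ and weights are nonincreasing, summation by parts gives $W_{\rm side}\le2n_1Q_t+2t^{-1/2}W_{\rm main}$. As $\Delta_1=0$ on $S$,
$$\mathbb E[\Delta_1W_{\rm side}]\le Ct^{-\eta/2}Q_t+2t^{-1/2}\,\mathbb E[\Delta_1W_{\rm main}].$$

*(iv) The cost of UCB.* By Lemma 7, the contribution of $S^c$ is at most $C\delta\ell_tQ_t$. On $S$, starting UCB in round $r$ costs at most $CQ_r\ell_r$. An alarm then has probability at most $\exp(-2\gamma t^{\eta/2})$, by the maximal inequality for sub-Gaussian random walks.

Suppose that $\xi\in S$ and a copy overflows at its own step $j$, in stage $k$. Then $j\le k+n_k$, and UCB starts no earlier than step $j$. Because $\ell_r=r^{o(1)}$, its cost is at most
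$$Cw_j\ell_{3(t+k)}\le Cw_jn_kt^{-\eta/3}.$$
The copy's mean vector also lies in $S$, so its own cost is at least $2\gamma w_jn_k$. Overflows on $S$ thus contribute at most $Ct^{-\eta/3}\Lambda V$ in expectation.

Adding the four terms, the comparison policy costs at most
$$V-\gamma(Q_t-Q_u)+2p_{t,i}\Sigma+t^{-\eta/3+o(1)}Q_t.$$
By optimality this is at least $V$. ∎

We now combine the two parts.

*Proof of Theorem 1.* Fix a regular $\theta$ and $\varepsilon\in(0,1)$, and make the standard choice of $\lambda,\gamma$. Call round $t$ *wasteful* if it pulls an arm $i\ne1$ with
$$N_i(t-1)\ge\max\{T_i,\ (1+\varepsilon)(1+2\varepsilon)(\log t)/d_i\}.$$
It suffices to show that the expected total number of wasteful rounds is finite. Indeed, since $\mathbb E_\theta T_i<\infty$, this gives
$$\mathbb E_\theta N_i(n)\le(1+\varepsilon)(1+2\varepsilon)(\log n)/d_i+O(1).$$
Letting $\varepsilon\to0$ and using (1) then proves the theorem.

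Consider the block of rounds $[n,2n)$ for large $n$. With $c$ from Corollary 10, define
$$G_1=\{N_1(n-1)\ge\sqrt n;\ \ T_a\le\log^2n\text{ and }|\hat\theta_{a,s}|\le\log n\text{ for all }a,s\},$$
$$G_2=\{T_a\le c\log n\le N_a(n-1)\text{ for all }a\ne1\}.$$
By Corollary 10 and (2), there is $c'>0$ with $\mathbb P_\theta(G_1^c)\le n^{-1-c'}$ and $\mathbb P_\theta(G_2^c)\le n^{-c'}$. On $G_1$, (3) and (4) show that every history in the block is $C\log^3n$-clear, and that every wasteful round has $p_{t,i}\le t^{-1-\varepsilon}$.

*Case 1: $G_1\cap G_2$.* By (4), the histories in the block are $t^{-\eta}$-clear for a fixed $\eta\in(0,1)$. If round $t$ were wasteful, Lemma 12 with the $u$ of Lemma 5(b) would give
$$\gamma\le4h_{2t}t^{-1-\varepsilon}+t^{-\eta/4}(1+2h_{2t}/t)=o(1).$$
So the block has no wasteful rounds.

*Case 2: $G_1\setminus G_2$.* Lemma 11 with $u=2n$ shows that a wasteful round $t$ has $Q_t\le C\ell_{2n}(\log^3n)\,Q_{2n}$. All such rounds lie in a deterministic interval $[s,2n]$ with $Q_s/Q_{2n}=n^{o(1)}$. By Lemma 9 and Hölder's inequality, this case contributes at most $n^{o(1)}\mathbb P_\theta(G_2^c)^{\kappa/(1+\kappa)}$ to the expectation.

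*Case 3: $G_1^c$.* This contributes at most $n\,\mathbb P_\theta(G_1^c)\le n^{-c'}$.

The expected number of wasteful rounds in the block is therefore $n^{-\Omega(1)}$, which is summable over powers of two. ∎

## 4 Necessity of the condition

In this section we prove Theorems 3 and 4. We first show that a short effective horizon stops exploration too soon.

**Lemma 13.** *If $\pi^*$ is asymptotically optimal, then $h_n\ge n^{1-o(1)}$.*

*Proof.* Suppose $h_n\le n^{1-4\varepsilon}$ for infinitely many $n$, where $0<\varepsilon<1/4$. Fix a regular $\theta$, make the standard choice, and let $m=\lceil n^{1-\varepsilon}\rceil$. With probability tending to one, $N_1(m)\ge m/2$, every arm has $N_a(m)\ge T_a$, and $d_aN_a(m)\ge(1-2\varepsilon)\log n$ for all $a\ne1$.

On this event, (4) gives $\mu_t(S^c)\le n^{-1+3\varepsilon}$ for all $t\in(m,n]$. Thus $g_t\mathbb E_t\Delta_1\le n^{-\varepsilon}$, while $\mathbb E_t\Delta_a\ge\gamma$ for $a\ne1$. By Lemma 6, only arm $1$ is pulled in these rounds. So $N_2(n)=N_2(m)$, which contradicts the convergence of $d_2N_2(n)/\log n$ to $1$ in probability. ∎

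A long effective horizon has the opposite effect. The policy then explores earlier than the Lai–Robbins bound allows.

**Lemma 14.** *If $\pi^*$ is asymptotically optimal, then $h_t\le t^{1+o(1)}$.*

*Proof.* Otherwise there is $\varepsilon\in(0,1/4)$ with $g_t\ge t^{1+4\varepsilon}$ for infinitely many $t$. We work along these $t$. Let $\theta^\circ=(\frac12,\frac14,\dots,\frac14)$ and $\lambda=\frac12-4\gamma$, with $\gamma$ small, and define
$$B=\{\xi_2\ge\tfrac12+3\gamma\},\qquad E=\{\xi_a\le\tfrac12+2\gamma\text{ for all }a\ne2\}.$$
Call the history before round $t$ *typical* if it is $t^{-1/2}$-clear and $\mu_t(E^c)\le Kt^{-1/2}$. Let
$$Y=\{N_2(2t-1)\le t/2,\ \ \mu_{2t}(B\cap E)\ge t^{-1-\varepsilon/2}\}.$$

Take any $\theta$ with $\|\theta-\theta^\circ\|_\infty\le\gamma/2$. With probability tending to one, at both rounds $t$ and $2t$ the empirical means are within $\gamma$ of $\theta^\circ$, and each arm $a\ne1$ has $(1+o(1))(\log t)/d_a$ rewards. As $\gamma\to0$, the ratio $d(x,v)/d_a$ tends to $1$ uniformly over such $\theta$, $|x-\frac14|\le\gamma$ and $|v-\frac12|\le4\gamma$. So for a small fixed $\gamma$, (3) shows that the history is typical and $Y$ holds with probability tending to one. Integrating over these $\theta$, this event has Bayesian probability bounded away from zero. We reach a contradiction by showing that $\mathbb P_t(Y)\to0$ uniformly over typical histories.

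*The comparison policy.* Set $u=\lceil t^{1+3\varepsilon}\rceil$, $p=t^{-1-2\varepsilon}$ and $m=\lceil\log^2t\rceil$. Lemma 5(a) gives $Q_t-Q_u\le t^{-\varepsilon}Q_t$.

Pull arm $2$ until the posterior probability of $B$ is at most $p$, or until $m$ pulls have been made. Let $\tau$ be the number of pulls, and let $A$ be the event that the probability still exceeds $p$. On $A$, run UCB. Otherwise run the continuation of $\pi^*$ from the history before round $t$, answering its first $\tau$ requests for arm $2$ with the stored rewards. These answers take no time, and every other pull happens no earlier than under $\pi^*$.

Let $\mathcal V$ be the realized remaining cost of $\pi^*$ on the same reward sequences. Let $U$ be the event that $\pi^*$ pulls arm $2$ fewer than $\tau$ times in rounds $t,\dots,u-1$. Outside $U$, advancing those $\tau$ pulls costs at most $m(Q_t-Q_u)$. Optimality therefore gives
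$$\mathbb E_t[\mathcal V\mathbf 1_A]\le m(Q_t-Q_u)+mQ_t\mathbb P_t(U)+Q_t\mathbb E_t[(m+F_t)\mathbf 1_A].\tag{5}$$

*The right side of (5).* The event $U$ is determined by the history of $\pi^*$ before round $u$, and on it $\mu_u(B)>p$. Since $\mu_u$ is a product, $\mathbb P_t(U\cap B\cap E)\ge p\,\mathbb P_t(U\cap E)$. On $U\cap B\cap E$ we have $\mathcal V\ge\gamma Q_u(u-t-m)$, while Lemma 7 gives $\mathbb E_t\mathcal V\le CQ_t\ell_t$. Together with the bound on $\mu_t(E^c)$, this yields $\mathbb P_t(U)\le t^{-\varepsilon+o(1)}$.

Let $G$ be the event that the next $m$ rewards of arm $2$ have average at most $\frac12$. Then
$$\mathbb P_t(S\cap G^c)\le e^{-m\gamma^2/2},\qquad p\,\mathbb P_t(A\cap G)\le\mathbb P_t(B\cap G)\le e^{-m\gamma^2/2}.$$
Hence $\mathbb P_t(A\cap S)\le1/t$, and Lemma 7 gives $\mathbb E_t[(m+F_t)\mathbf 1_A]\le t^{-1/2+o(1)}$. The right side of (5) is thus at most $Q_tt^{-\varepsilon+o(1)}$.

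*The left side of (5).* We have $\mathbb P_t(B\cap A^c)\le p$ and $\mathbb P_t(Y\cap B\cap E)\ge t^{-1-\varepsilon/2}\mathbb P_t(Y)$. On $Y\cap B\cap E$, the cost $\mathcal V$ is at least $\gamma Q_ut/2$. Therefore
$$\mathbb E_t[\mathcal V\mathbf 1_A]\ge\tfrac12\gamma Q_ut\,\big(t^{-1-\varepsilon/2}\mathbb P_t(Y)-p\big).$$
Comparing the two sides gives $\mathbb P_t(Y)\le t^{-\varepsilon/2+o(1)}$, as required. ∎

*Proof of Theorem 3.* Combine Lemmas 13 and 14. ∎

*Proof of Theorem 4.* Suppose that $R_\theta(n)=O(n^\zeta)$ for all regular $\theta$. Choose $b\in(\beta,1-\zeta)$ and $\varepsilon\in(0,1)$ with $b/(1+\varepsilon)>\beta$. Fix a regular $\theta$ and make the standard choice. Markov's inequality and Borel–Cantelli along powers of two show that almost surely $N_1(t)\ge t/4$ for all large $t$.

Suppose $t$ is large and $d_aN_a(t-1)\ge b\log t$ for all $a\ne1$. Then (4) gives $\mu_t(S^c)\le Ct^{-b/(1+\varepsilon)}$, and Lemma 6 forces a pull of arm $1$. Considering the last suboptimal pull up to round $n$, we obtain
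$$\min_{a\ne1}d_aN_a(n)\le b\log n+O(1)\quad\text{almost surely}.$$
This contradicts (1), applied with a constant between $b$ and $1-\zeta$. ∎

## Appendix A: The index policy

*Proof of Theorem 2.* Here $g_t=O(t)$ and $\ell_t=O(\log^2(et))$. Fix a regular $\theta$ and $\varepsilon\in(0,1)$, make the standard choice, and define wasteful rounds as in the proof of Theorem 1. It again suffices to show that their expected number is finite.

Suppose a large round $t$ is wasteful and pulls $i$. By (4), $\mu_t(\xi_i\ge\lambda)\le Ct^{-1-2\varepsilon}$. For every $x\ge\lambda+\gamma$ we then have
$$\mathbb E_t(x-\xi_i)_+\ge\gamma/2>g_t\,\mathbb E_t(\xi_i-x)_+.$$
The proof of Lemma 6 applies to the one-armed problem, so the index of $i$ is at most $\lambda+\gamma$. Since $i$ was chosen, so is the index of arm $1$. In particular, no optimal policy pulls arm $1$ immediately against $x=\lambda+2\gamma$.

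Let $\varphi=\mathbb E_t(\xi_1-x)_+$, and let $\bar f$ be the supremum of $f_1$ on $[x-\gamma/2,x+\gamma/2]$. Let $V_r$ be the optimal cost of this one-armed problem when it starts in round $r$ with the current posterior. Comparison with UCB gives $V_r\le C(1+\bar f)Q_r\ell_r$.

Waiting reveals nothing, so a deterministic optimal policy either waits forever or first pulls arm $1$ in a fixed round $r+1>t$. In the first case, $\varphi\sum_{s=t}^{2t}Q_s\le V_t$. In the second, advance its actions from round $r+1$ onward by one round. This saves $Q_r\varphi$ and adds at most $(C/r)V_{r+1}$, because $Q_{s-1}\le(1+C/r)Q_s$ for $s>r$. In both cases,
$$\varphi\le C(1+\bar f)(\log^2t)/t.$$

By (2), (3) and (4), we have $\bar f\le C\log^3t$ except with probability $t^{-2}$. Also $\varphi\ge\gamma\,\mu_t(B_\gamma)$. Outside the exceptional event, Lemma 8 shows that a wasteful round requires $M_t^{1-\gamma}\ge t/(C\log^5t)$. By the moment bound in the same lemma, this has probability at most $t^{-1-\gamma+o(1)}$, which is summable. ∎

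## Appendix B: Proofs of two standard estimates

*Proof of (1).* We may assume $b>0$. Obtain a regular $\theta'$ by raising $\theta_a$ slightly above $\theta_1$, so that $d'=d(\theta_a,\theta'_a)$ satisfies $bd'/d_a<1-\zeta$. Let $m=\lceil(b\log n)/d_a\rceil$. Markov's inequality gives $\mathbb P_{\theta'}(N_a(n)<m)=O(n^{\zeta-1})$. This event depends on arm $a$ only through its first $m$ rewards. Their log-likelihood ratio is $m(d'+o(1))$ in $\mathbb P_\theta$-probability. Hence
$$\mathbb P_\theta(N_a(n)<m)\le o(1)+n^{\zeta-1+bd'/d_a+o(1)}\to0.$$
∎

*Proof of (3).* The likelihood is proportional to $e^{-s\,d(x,v)}$. For the second estimate it suffices to show that its integral over $[0,1]$ lies between $1/(3(s+1))$ and $1$. The upper bound is immediate. For Bernoulli rewards with $k=sx$ successes, the integral equals
$$\Big[(s+1)\tbinom skx^k(1-x)^{s-k}\Big]^{-1}\ge\frac1{s+1}.$$
For Gaussian rewards, integrate over a subinterval of $[0,1]$ of length $1/(2\sqrt{s+1})$ with endpoint $x$.

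For Bernoulli rewards, the first estimate follows from the second. For Gaussian rewards, it holds because the log-likelihood is $s(1+|x|)$-Lipschitz on $[0,1]$. ∎
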